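# Growing Baselines in Off-Policy Policy Gradient: Pessimism, Token-Level Coverage, and the Price of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Yuan and Xie (2026) showed that a constant shift in the baseline of KL-regularized off-policy policy gradient implements pessimism. For autoregressive policies, however, their coverage coefficient is at least the variance of the trajectory importance weight, so the curse of horizon remains. We determine how much of it a baseline can remove. Suppose each token multiplies the second moment of the optimal policy's importance weight by at most $e^\lambda$, and a single-policy, token-level coverage coefficient is at most $C$. For responses of length $H$, every constant shift can need $e^{(1-o(1))\lambda H}$ samples. We show that a shift that *grows along the response*, in $K$ linear pieces, reduces the exponent to $\lambda H/K+(K-1)\log(C\sqrt H)$ to first order. The update uses no importance weights or critic, and the policy class needs no closure property. No nondecreasing shift with the same total growth has a smaller first-order exponent. For the best $K$, the sample complexity is
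$$\exp\Big((2+o(1))\sqrt{\lambda H\log(C\sqrt H)}\Big).$$
This is minimax optimal among all algorithms, including the constant $2$, even with noiseless rewards.

## 1 Introduction

Language models are often post-trained on responses sampled from another policy. Trajectory-level importance sampling corrects the mismatch, but its variance can grow exponentially in the response length. Cao, Yuan and Xie (2026) analyze an alternative, KL regularization with a grouped-mean baseline. They also show that lowering this baseline by a constant, as in asymmetric REINFORCE (AsymRE; Arnal et al., 2025), acts as pessimism. Under a closure assumption on the policy class, the regret then depends only on how well the data cover the comparator.

Their bound involves $\sum_h\chi^2(d_h^{\pi^*}\|d_h^\mu)$, where $d_h^{\pi^*}$ and $d_h^\mu$ are the state-action distributions of the optimal and behavior policies. This sum can be small when both policies are Markov in a compact state. The state of a language model, however, is the entire prefix. The last term of the sum is then exactly the variance of the trajectory importance weight. **Can a baseline provide pessimism for autoregressive policies without paying this variance, and what is the smallest price that any method must pay?**

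We answer both questions under a coverage condition that concerns next-token predictions and only rolls out the optimal policy.

**Contributions.** Write $e^\lambda$ for the per-token overlap and $C$ for the token-level coverage coefficient (Assumption 1).

*(1) Pessimism at every prefix.* A constant shift penalizes the value that a policy implicitly assigns to the prompt. An increasing shift also penalizes the values it assigns to later prefixes. With suitable growth, this off-policy penalty controls the *on-policy* imitation error, up to a multiple of the return residual (Proposition 1). This gives a single-policy regret bound for arbitrary finite classes (Theorem 2).

*(2) The exact value of growth.* For fixed $K$, a shift that grows by a factor $O((CH)^{K-1})$ takes the $K$-th root of the curse of horizon. We prove matching bounds for every $K$ up to the optimal one (Corollary 3 and Theorem 4(a)). In particular, polynomial growth cannot give subexponential sample complexity when $C$ is fixed.

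*(3) Minimax optimality.* With the best growth, the update attains the optimal exponent among all algorithms (Theorem 4(b)). Behavior probabilities, critics and reward models cannot improve it.

The table collects the results. Each entry is both an upper and a lower bound, up to a factor $1+o(1)$.

| Method | Logarithm of the worst-case sample complexity |
|---|---|
| Best constant shift (AsymRE) | $\lambda H$ |
| Best nondecreasing shift with $\delta_H/\delta_1\le(13CH/K)^{K-1}$ | $\lambda H/K+(K-1)\log(C\sqrt H)$ |
| Best shift, and best algorithm of any kind | $2\sqrt{\lambda H\log(C\sqrt H)}$ |

Appendix A discusses related work.

## 2 Preliminaries

### 2.1 Autoregressive KL-regularized RL

**Setting.** A prompt $s_1\sim\rho$ is followed by tokens $a_h$ from finite vocabularies $\mathcal A_h$, for $h=1,\dots,H$. The state is $s_h=(s_1,a_1,\dots,a_{h-1})$. Policies may depend on the whole prefix and give every token positive probability. We write $\mathbb P^\pi$ for the law of the trajectory $\tau$, and $\mathrm{KL}(\pi\|\pi')$ for the divergence between trajectory laws.

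Given a reward $R^*(\tau)$, the objective is $J_\beta(\pi)=\mathbb E_\pi R^*-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. Its maximizer $\pi^*$ satisfies the standard identities
$$R^*(\tau)-\beta\log\frac{\mathbb P^{\pi^*}(\tau|s_1)}{\mathbb P^{\pi_{\rm ref}}(\tau|s_1)}=V^*(s_1),\qquad J_\beta(\pi^*)-J_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*),\tag{1}$$
where $V^*$ is the optimal soft value. For a policy $\pi$ and the behavior policy $\mu$, define
$$\Delta_h^\pi=\log\frac{\pi_h(a_h|s_h)}{\pi^*_h(a_h|s_h)},\qquad X_t^\pi=\sum_{h\le t}\Delta_h^\pi,\qquad v(\pi)^2=\mathbb E_{s_1}\mathrm{Var}_\mu(X_H^\pi\mid s_1).$$
By (1), $\beta^2v(\pi)^2$ is the mean conditional variance of the KL-regularized return of $\pi$.

**Coverage.** For $0\le t<t'\le H$, the *splice* $\nu_{t,t'}$ follows $\pi^*$ at positions $t<h\le t'$ and follows $\mu$ elsewhere.

**Assumption 1 (Single-policy token-level coverage).** There are $\lambda>0$ and $C\ge3$ such that every splice $\nu=\nu_{t,t'}$ satisfies
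$$\begin{aligned}
&\text{(Overlap)} &&1+\chi^2(\mathbb P^{\nu}\|\mathbb P^\mu)\le e^{\lambda(t'-t)},\\
&\text{(Transfer)} &&\mathbb E_\nu|\Delta_h^\pi|\le C\,\mathbb E_\mu|\Delta_h^\pi|\quad\text{for all }h\text{ and all }\pi\text{ in the policy class }\Pi.
\end{aligned}$$

Overlap holds if $\sum_a\pi_h^*(a|s)^2/\mu_h(a|s)\le e^\lambda$ at every prefix. Transfer is a class-dependent condition in the style of Xie et al. (2021). It says that a model that predicts the next token like $\pi^*$ on the data also does so on splices. The other members of $\Pi$ are never rolled out, so they may put most of their mass far from the data.

In the following two examples, $C$ can be constant while the trajectory $\chi^2$-divergence is exponential in $H$.

* *Latent summaries.* Suppose all $\pi\in\Pi$ read the prefix through a common summary $z_h$, while $\mu$ is arbitrary. Transfer holds if the law of $(z_h,a_h)$ under each splice is at most $C$ times its law under $\mu$.
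* *Linear softmax.* Let $\pi^*$ and all $\pi\in\Pi$ have the form $\pi_{\theta,h}\propto\pi_{{\rm ref},h}\exp\langle\theta,\phi_h(s,a)\rangle$, with $\|\phi_h(s,a)-\phi_h(s,a')\|\le1$. Suppose $\mathbb E_\mu\mathrm{Cov}_\mu(\phi_h\mid s_h)\succeq I/C$ on the span of these differences. Let $\xi$ be the projection of $\theta-\theta^*$ onto that span. Then $|\Delta_h|\le\|\xi\|$, because the range of $\Delta_h(s,\cdot)$ straddles zero. Also $\|\xi\|^2/C\le\mathbb E_\mu\Delta_h^2\le\|\xi\|\,\mathbb E_\mu|\Delta_h|$. Transfer follows.

### 2.2 Policy Gradient with a Scheduled Baseline

The dataset has $n$ independent prompts and $m\ge2$ conditionally independent responses $\tau^{il}\sim\mu$ for each prompt. Each response receives an independently drawn label $R^{il}$ with mean $R^*(\tau^{il})$. Noiseless labels are allowed.

**Assumption 2 (Realizability and boundedness).** The class $\Pi$ is finite and contains $\pi^*$. All labels, and all values of $\beta\log(\mathbb P^\pi/\mathbb P^{\pi_{\rm ref}})$ for $\pi\in\Pi$, lie in $[-B,B]$.

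Let $G_\pi^{il}=R^{il}-\beta\log(\mathbb P^\pi/\mathbb P^{\pi_{\rm ref}})(\tau^{il})$, and let $\bar G^i_\pi$ be its mean over $l$. For a *schedule* $\delta=(\delta_1,\dots,\delta_H)$, define
$$\mathcal L_\delta(\pi)=\underbrace{\frac1{n(m-1)}\sum_{i,l}\big(G^{il}_\pi-\bar G^i_\pi\big)^2}_{\mathcal E_{D,\rm VM}(\pi)}-\frac{2\beta}{nm}\sum_{i,l}\sum_h\delta_h\log\pi_h(a_h^{il}|s_h^{il}).$$
With $\bar G_\pi^{i,-l}$ denoting the leave-one-out mean, differentiation gives
$$\nabla\mathcal L_\delta(\pi)=-\frac{2\beta}{nm}\sum_{i,l}\sum_h\Big(G_\pi^{il}-\big(\bar G_\pi^{i,-l}-\delta_h\big)\Big)\nabla\log\pi_h(a_h^{il}|s_h^{il}).$$
This is the grouped policy gradient with its baseline lowered by $\delta_h$ at position $h$. The choice $\delta\equiv0$ is the GRPG update of Cao et al., and a constant $\delta$ is their AsymRE update. As they do, we analyze the minimizer of the loss.

## 3 A Growing Baseline Implements Pessimism at Every Prefix

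Split the response at $0=h_0<h_1<\dots<h_K=H$ into blocks of lengths $k_j=h_j-h_{j-1}$. Define piecewise linear weights by
$$W_h=1\quad(1\le h\le h_1),\qquad W_h=W_{h_{j-1}}\big(1+4C(h-h_{j-1})\big)\quad(h_{j-1}<h\le h_j,\ j\ge2).\tag{2}$$
Put
$$M_j=W_{h_j},\qquad \Gamma=3\sum_{j=1}^KM_j\,e^{\lambda k_j/2}.$$

**Proposition 1.** Under Assumption 1, every $\pi\in\Pi$ satisfies
$$\mathrm{KL}(\pi^*\|\pi)\le\sum_{h=1}^HW_h\,\mathbb E_\mu\Big[\log\frac{\pi_h^*(a_h|s_h)}{\pi_h(a_h|s_h)}\Big]+\Gamma\,v(\pi).$$

The proof is in Appendix C.1. The left side is the excess loss of supervised fine-tuning on responses from $\pi^*$, which we do not have. Both terms on the right concern responses from $\mu$. The exponentials in $\Gamma$ involve one block at a time.

To see why the weights should grow, set $Y_t=X_t^\pi-\mathbb E_\mu[X_H^\pi|s_1]$. Up to the residual $\beta Y_H$, the quantity $\beta Y_t$ is the amount by which $\pi$ overestimates the regularized return-to-go after $t$ tokens. The weighted log-loss is a nonnegative combination of the means $\mathbb E_\mu Y_t$. It therefore penalizes overestimation but rewards underestimation.

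The key fact is that $Y_t$ is a supermartingale under $\pi^*$. An underestimate therefore survives, in expectation, if $\pi^*$ completes the current block. After that, it either appears in the residual or is cancelled by next-token errors in later blocks. Transfer makes those later errors visible under $\mu$. The weights (2) charge enough for them to outweigh the earlier gain.

### 3.1 Finite Sample Analysis

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let
$$\sigma=B\sqrt{\frac{\log(2|\Pi|/\zeta)}n},\qquad \delta_h=\frac{\sigma W_h}{\Gamma},\qquad \hat\pi\in\operatorname*{argmin}_{\pi\in\Pi}\mathcal L_\delta(\pi).$$
With probability at least $1-\zeta$,
$$J_\beta(\pi^*)-J_\beta(\hat\pi)\lesssim\Big(1+\frac B\beta\Big)\,\Gamma\,\sigma,$$
where $\lesssim$ hides a universal constant.

*Proof sketch.* Up to statistical error, the excess loss of $\hat\pi$ is at least $\beta^2v^2/2$ plus $2\beta\sigma/\Gamma$ times the weighted log-loss. Proposition 1 turns this into a bound on $\mathrm{KL}(\pi^*\|\hat\pi)$. Bounded log-ratios then let us reverse the divergence. See Appendix C.2.

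To choose the blocks, define
$$\Lambda=\log(C\sqrt H),\qquad K^*=\Big\lfloor\sqrt{\lambda H/\Lambda}\Big\rfloor,\qquad \Phi_K=\frac{\lambda H}K+(K-1)\Lambda,\qquad D_K=\Big(\frac{13CH}K\Big)^{K-1}.$$
All asymptotic statements take $\lambda$ fixed, $H\to\infty$ and $\log C=o(H)$. In this regime $K^*\to\infty$ and $\Phi_{K^*}=(2+o(1))\sqrt{\lambda H\Lambda}$.

**Corollary 3.** For every integer $1\le K\le\min\{K^*,H\}$, there is a partition into at most $K$ blocks such that
$$\delta_H/\delta_1\le D_K,\qquad \Gamma^2\le9K^2\exp\big(\Phi_K+10\sqrt H+\lambda\big).$$
Suppose $B$, $1/\beta$, $1/\varepsilon$ and $\log(|\Pi|/\zeta)$ are polynomially bounded in $H$. Then $n=e^{(1+o(1))\Phi_K}$ prompts, with two responses each, give regret at most $\varepsilon$ with probability $1-\zeta$.

**Remark.** Two pieces already change the exponent. A shift that is constant on the first half of the response and increases linearly on the second has $\Gamma^2=O(C^2H^2e^{\lambda H/2})$. A constant shift has $\Gamma^2=9e^{\lambda H}$.

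**Remark.** The schedule uses upper bounds on $\lambda$ and $C$, but never the probabilities of $\mu$. Unlike the AsymRE theorem of Cao et al., Theorem 2 does not require closure under geometric mixtures. It does not subsume their theorem, since it compares only with $\pi^*$ and pays the factor $1+B/\beta$.

## 4 The Growth Is Necessary and Optimal

The best schedule in Corollary 3 grows by a superpolynomial factor. We now show that this growth is needed, and that no other method has a better exponent. Let $C_0=28/(1-e^{-\lambda/2})$.

**Theorem 4.** Fix $\lambda>0$ and $\alpha\in(0,1)$. Let $C\ge C_0$ with $\log C=o(H)$, and let $H$ be sufficiently large. The instances below satisfy Assumptions 1 and 2 and have one prompt, $|\Pi|=2$, $\beta=1/4$, and noiseless rewards in $[0,1]$.

**(a) Limited growth.** For each $1\le K\le K^*$, there is an instance with $B=\lambda H$ and the following property. If $nm\le e^{(1-\alpha)\Phi_K}$, then with probability at least $0.9$, simultaneously for all schedules with
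$$0<\delta_1\le\dots\le\delta_H\le D_K\delta_1,$$
the minimizer of $\mathcal L_\delta$ is unique and has regret greater than $10^{-4}$.

**(b) All algorithms.** There are two instances with $B=1$ that share $\Pi$, $\pi_{\rm ref}$ and $\mu$, and have the following property. If $nm\le e^{(1-\alpha)\Phi_{K^*}}$, then every algorithm has regret greater than $10^{-4}$ with probability at least $0.45$ on one of them.

*Proof sketch.* We build two policies whose likelihood ratio is the same constant, larger than one, on almost every response from $\mu$. Relative to this constant, the log-ratio starts with a debt.

In each stage of the response, the debt is repaid in small installments on tokens that $\mu$ produces often and both policies avoid. To satisfy Transfer, the stage also runs up a new debt, smaller by a factor of about $CH/K$. The last stage runs up a credit instead, which is discarded on a rare token.

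A schedule with limited growth gains more from the first debt than it loses from the last credit, so it selects the wrong policy. After about $K^*$ stages the credit is so small that either policy is a legitimate $\pi^*$, and the data cannot tell which one it is. See Appendix D.1.

**Remark.** For $K=1$, part (a) says that every positive constant shift needs $e^{(1-o(1))\lambda H}$ samples, however it is tuned. On the same event, the bad policy also minimizes the GRPG loss. In part (b), the algorithm may know everything about both instances, including their soft value functions, and may output a policy outside $\Pi$.

Finally, the splices in Assumption 1 cannot be dropped.

**Proposition 5.** Fix $\lambda>0$ and $\alpha\in(0,1)$, and require Transfer only for $\nu=\pi^*$. For large $H$, the conclusion of Theorem 4(b) then holds with $C=3$ for all $nm\le e^{(1-\alpha)\lambda H}$, with regret at least $\min\{1,\lambda\}/512$.

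The proof is in Appendix D.2.

## 5 Conclusion

For autoregressive policies, a constant baseline shift pays the full variance of importance sampling in the worst case. A growing shift does not, and the amount of growth determines the exponent. With the best schedule, the total mismatch $\lambda H$ that $n$ samples can tolerate rises from about $\log n$ to about $(\log n)^2/(4\Lambda)$. No algorithm tolerates more.

These results concern global minimizers under exact realizability. The gain appears only once $\lambda H$ exceeds a multiple of $\log(CH)$. We have not tested the schedule empirically.

# Appendix

## A Related Work

**Baselines and LLM post-training.** The closest work is Cao et al. (2026). We take from it the setting and the view of a shifted baseline as variance minimization plus supervised fine-tuning. That view builds on Tang et al. (2025), Arnal et al. (2025) and Liu et al. (2024). Li et al. (2026) use token-dependent baselines to reduce variance, whereas ours change the objective. Bai et al. (2026a,b) analyze token-level updates with KL regularization toward a refreshed policy. We work with one fixed dataset.

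**Change of trajectory measure.** Jia et al. (2025) and Yuan et al. (2025) transfer trajectory-level errors at the cost of state-action coverage when the behavior policy is Markov. Ren and Xie (2026) obtain sharp rates for outcome supervision in that setting, under Bellman completeness. If the state is the whole prefix, these coverage coefficients become trajectory-level. Class-dependent transfer coefficients appear in Xie et al. (2021) and Song et al. (2023). Scherrer (2014) uses coverage of the optimal policy rolled out from a given distribution. Hu and Wager (2023) use importance weights on short windows under a mixing assumption. We assume no mixing, and windows enter only the analysis.

**Lower bounds.** Geometric amplification of errors across layers underlies the lower bounds of Wang et al. (2021) and Jia et al. (2024). The latter also stretch layers to hide information from trajectory data. Our construction borrows both ideas. Liu et al. (2026) prove hardness under partial coverage, and Jajoo (2026) proves hardness of evaluation under history-dependent logging. Their assumptions differ from ours, and these works do not address baseline schedules.

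## B Technical Lemmas

The first lemma is a standard comparison of divergences.

**Lemma B.1.** If $X_H^\pi\le b$ everywhere, with $b\ge0$, then $\mathrm{KL}(\pi\|\pi^*)\le(1+b)\,\mathrm{KL}(\pi^*\|\pi)$.

*Proof.* For every real $y$,
$$ye^y-e^y+1\le(1+y_+)(e^y-1-y).$$
For $y\ge0$, the right side minus the left equals $2(e^y-1-y-y^2/2)\ge0$. For $y\le0$, the difference is $2e^y-2-y-ye^y$. This vanishes at $0$ and has derivative $e^y(1-y)-1\le0$, so it is nonnegative. Substitute $y=X_H^\pi$ and take expectations under $\pi^*$. ∎

**Lemma B.2.** Under Assumption 2, there is a universal constant $c$ such that, with probability at least $1-\zeta$, all $\pi\in\Pi$ satisfy
$$\mathcal E_{D,\rm VM}(\pi)-\mathcal E_{D,\rm VM}(\pi^*)\ge\tfrac12\beta^2v(\pi)^2-c\sigma^2,$$
$$-\frac\beta{nm}\sum_{i,l}\sum_hW_h\Delta_h^\pi(\tau^{il})\ge-\beta\sum_hW_h\mathbb E_\mu\Delta_h^\pi-c\,W_H\sigma.$$

*Proof.* Let $g=\beta X_H^\pi$ and let $\epsilon$ be the label noise, so $|g|,|\epsilon|\le2B$. By (1), $G_\pi=V^*(s_1)+\epsilon-g$. Write $\mathsf S$ for the unbiased sample covariance within a group. That group contributes
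$$Z=\mathsf S(g,g)-2\,\mathsf S(\epsilon,g)$$
to the first difference. The noise is uncorrelated with $g$ given the prompt, so $\mathbb EZ=\beta^2v(\pi)^2$.

Both $\mathsf S(g,g)$ and $\mathsf S(\epsilon,\epsilon)$ are at most $8B^2$. Cauchy–Schwarz gives $Z^2\le72B^2\,\mathsf S(g,g)$. Hence $|Z|\le24B^2$ and $\mathbb EZ^2\le72B^2\,\mathbb EZ$. Bernstein's inequality and a union bound give the first claim with probability $1-\zeta/2$.

Next, $e^{X_t^\pi}$ is the conditional expectation of $e^{X_H^\pi}$ under $\pi^*$ given the prefix. Thus $|\beta X_t^\pi|\le2B$ for every $t$. With $W_0=0$, summation by parts gives
$$-\sum_hW_h\Delta_h^\pi=\sum_{t=0}^{H-1}(W_{t+1}-W_t)(X_t^\pi-X_H^\pi).\tag{3}$$
Since $W$ is nondecreasing, this is at most $4BW_H/\beta$ in absolute value. Hoeffding's inequality over the $n$ groups and a union bound give the second claim with probability $1-\zeta/2$. ∎

## C Proofs from Section 3

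### C.1 Proof of Proposition 1

Fix $\pi$ and drop it from the notation. Put $M_0=0$ and
$$Y_t=X_t-\mathbb E_\mu[X_H|s_1],\qquad y_t=\mathbb E_\mu|Y_t|,\qquad w_t=W_{t+1}-W_t.$$
Then $\mathbb E_\mu Y_H=0$ and $\mathbb E_\mu Y_H^2=v^2$. In the first block, $w_0=1$ and $w_t=0$ for $0<t<h_1$. For $j\ge2$ and $h_{j-1}\le t<h_j$, we have $w_t=4CM_{j-1}$. In every block, the weights sum to $M_j-M_{j-1}$. By (3), it suffices to show
$$\sum_{t<H}w_t\,\mathbb E_\mu Y_t\ge\mathrm{KL}(\pi^*\|\pi)-\Gamma v.$$

*Step 1: the end of a block.* Let $T_j=\sum_{h>h_j}\mathbb E_\mu|\Delta_h|$. Take $h_{j-1}\le t<h_j$ and $\nu=\nu_{t,h_j}$. Since $Y_{h_j}=Y_H-\sum_{h>h_j}\Delta_h$,
$$\mathbb E_\nu|Y_{h_j}|\le e^{\lambda k_j/2}v+CT_j=:U_j.\tag{4}$$
The first term uses Cauchy–Schwarz and Overlap. The second uses Transfer.

*Step 2: later blocks.* Under $\pi^*$, the conditional mean of $\Delta_h$ given $s_h$ is minus a KL divergence. Therefore
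$$Y_t\ge\mathbb E_\nu[Y_{h_j}\mid s_1,a_1,\dots,a_t].$$
The prefix has the same law under $\nu$ and $\mu$. Writing $(\cdot)_-$ for the negative part, (4) gives $\mathbb E_\mu(Y_t)_-\le U_j$. Hence
$$\mathbb E_\mu Y_t=y_t-2\,\mathbb E_\mu(Y_t)_-\ge y_t-2U_j.\tag{5}$$

*Step 3: the prompt.* Take $\nu=\nu_{0,h_1}$. Using (4) and Transfer for $\pi^*=\nu_{0,H}$,
$$\mathrm{KL}(\pi^*\|\pi)=\mathbb E_\mu Y_0-\mathbb E_\nu Y_{h_1}-\sum_{h>h_1}\mathbb E_{\pi^*}\Delta_h\le\mathbb E_\mu Y_0+2U_1.\tag{6}$$

*Step 4: cancellation.* Use (6) for $t=0$ and (5) for $t\ge h_1$. This gives
$$\sum_{t<H}w_t\mathbb E_\mu Y_t\ge\mathrm{KL}(\pi^*\|\pi)+\sum_{t=h_1}^{H-1}w_ty_t-2\sum_{j=1}^K(M_j-M_{j-1})U_j.\tag{7}$$
We have $T_K=0$. For $j<K$, the identity $\Delta_h=Y_h-Y_{h-1}$ and the bound $y_H\le v$ give $T_j\le v+2\sum_{t=h_j}^{H-1}y_t$. Exchanging the order of summation,
$$2C\sum_{j<K}(M_j-M_{j-1})T_j\le2CM_{K-1}v+\sum_{j=2}^K\sum_{t=h_{j-1}}^{h_j-1}4CM_{j-1}\,y_t\le M_Kv+\sum_{t=h_1}^{H-1}w_ty_t.$$
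The terms involving $y_t$ cancel in (7). The remaining coefficient of $-v$ is at most $M_K+2\sum_jM_je^{\lambda k_j/2}\le\Gamma$. ∎

### C.2 Proof of Theorem 2

Work on the event of Lemma B.2 and put $z=\beta v(\hat\pi)$. The inequality $\mathcal L_\delta(\hat\pi)\le\mathcal L_\delta(\pi^*)$ and Proposition 1 give
$$0\ge\frac{z^2}2-c\sigma^2+\frac{2\sigma}\Gamma\Big(\beta\,\mathrm{KL}(\pi^*\|\hat\pi)-\Gamma z-cW_H\sigma\Big).$$
Since $W_H\le\Gamma$ and $2\sigma z-z^2/2\le2\sigma^2$,
$$\beta\,\mathrm{KL}(\pi^*\|\hat\pi)\le(1+3c/2)\,\Gamma\sigma.$$
Apply Lemma B.1 with $b=2B/\beta$, and then (1). ∎

### C.3 Proof of Corollary 3

The numbers $H/K+(K+1-2j)\Lambda/\lambda$, for $j=1,\dots,K$, sum to $H$. They lie in $(0,2H/K)$ because $K^2\Lambda\le\lambda H$. Round them up, lay out blocks of these lengths from left to right, and truncate at position $H$.

Each block has $1+4Ck_j\le13CH/K$. Hence $M_j\le(13CH/K)^{j-1}$, and in particular $\delta_H/\delta_1\le D_K$. Moreover,
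$$\log\big(M_j^2e^{\lambda k_j}\big)\le\Phi_K+\lambda+2(j-1)\log\frac{13\sqrt H}K\le\Phi_K+\lambda+10\sqrt H,$$
where we used $x\log(A/x)\le A/e$. This proves the bound on $\Gamma$.

Finally, $\Phi_K\ge\lambda H/K\ge\sqrt{\lambda H\Lambda}$ and $\Lambda\ge\frac12\log H$. Thus $\sqrt H=o(\Phi_K)$, and the sample bound follows from Theorem 2. ∎

## D Proofs from Section 4

### D.1 Proof of Theorem 4

One construction proves both parts. All estimates hold for large $H$, uniformly in $1\le K\le K^*$.

**Parameters.** Let $\eta=\alpha/5$ and $p=e^{-(1-\eta)\lambda}$. Set
$$S=\lfloor(1+\eta)K\rfloor,\qquad r=\Big\lceil\frac H{K\log^2H}\Big\rceil,\qquad q=\frac{C_0}{2Cr},\qquad b_j=\frac{q^j}{16},$$
$$\ell=(1-3\eta)\Phi_K,\qquad u=\frac{e^{-\ell/2}}H,\qquad \vartheta=\frac{e^{-\ell}b_S}H.$$
We have $\sqrt{\lambda H\Lambda}\le\lambda H/K\le\Phi_K\le\lambda H$. Hence $r\to\infty$, $r\log H=o(\Phi_K)$ and $Sr=o(H)$. Also
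$$\log(1/q)\ge\log(13CH/K)-O(\log\log H),\qquad \log(13CH/K)\ge\Lambda-O(1).$$
Since $\Lambda\ge\frac12\log H$ and $S\ge(1+\eta)(K-1)$, it follows that
$$\log(1/q)\ge(1-\eta)\Lambda,\qquad q^{-S}\ge D_K.\tag{8}$$

**Layout.** The response has $S$ stages followed by one *closing* position. Stage $j$ consists of
$$f_j=r+\Big\lceil\frac{(\ell-2(j-1)\log(1/q))_+}{(1-\eta)\lambda}\Big\rceil$$
*free* positions and then $r$ *forced* positions.

We check that this fits in $H$ positions. The sequence $(\Phi_K-2(j-1)\Lambda)_+$ is nonincreasing and its first $K$ terms sum to $\lambda H$. Its first $S$ terms therefore sum to at most $(1+\eta)\lambda H$. By (8), the total length is at most
$$\frac{(1-3\eta)(1+\eta)}{1-\eta}H+S(2r+1)+1\le(1-\eta)H+o(H).$$
We pad to length $H$ with one-token vocabularies.

**The policies $\mu$ and $\pi^0$.** Both draw tokens independently across positions. In stage $j$, the probabilities are as follows.

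| | $\mathsf p$ (pay) | $\mathsf z$ (rare) | $\mathsf h$ (hidden) | $\mathsf n$ (neutral) |
|---|---|---|---|---|
| $\mu$ | $1-p$ | $b_{j-1}^2/r$ | $4\vartheta$ | remainder |
| $\pi^0$ | $\vartheta$ | $4b_{j-1}/r$ | $4\vartheta$ | remainder |

The closing position has vocabulary $\{\mathsf n,\mathsf z\}$, with $\mu(\mathsf z)=e^{-\ell}$ and $\pi^0(\mathsf z)=u$.

**The policy $\pi^1$.** We define it through $\Delta=\log(\pi^1/\pi^0)$, using accounts computed from the prefix.

Account $0$ has balance $x_0=-b_0$. Account $j\ge1$ starts stage $j$ at $0$. At each $\mathsf p$ in that stage, it switches between $0$ and $-b_j$ if $j<S$, and between $0$ and $+b_S$ if $j=S$. Let $x_j$ be its balance at the end of the stage.

During stage $j$, account $j-1$ is repaid in $r$ equal installments. Call a position *open* if fewer than $r$ installments have been paid in its stage. Let $\iota=-x_{j-1}/r$ at open positions and $\iota=0$ elsewhere. Thus $\iota\in\{0,b_{j-1}/r\}$. The rules are:

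1. Token $\mathsf p$ pays an installment if the position is open. Its log-ratio is $\iota$ plus the change it makes to account $j$.
2. Token $\mathsf n$ pays an installment at an open forced position, where its log-ratio is $\iota$. Elsewhere in a stage its log-ratio is $0$.
3. The probabilities of $\mathsf h$ and $\mathsf z$ are set so that each of the pairs $\{\mathsf p,\mathsf h\}$ and $\{\mathsf n,\mathsf z\}$ has the same mass as under $\pi^0$.
4. At the closing position, $\Delta(\mathsf n)=-x_S$ and $\mathsf z$ receives the remaining mass.

A response *derails* if it emits $\mathsf h$, or emits $\mathsf z$ at an open forced position or at the closing position. After a derailment, $\pi^1$ coincides with $\pi^0$. Let $\mathcal G$ be the set of responses that never derail.

These rules give positive probabilities. Indeed, $b_j\le b_{j-1}/(2r)$ because $C\ge C_0$. So before derailment, in stage $j$,
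$$b_j\le|\Delta(\mathsf p)|\le\frac{2b_{j-1}}r,\qquad \pi^1(\mathsf h)\in[2\vartheta,6\vartheta],\qquad \pi^1(\mathsf z)\in\Big[\frac{2b_{j-1}}r,\frac{4b_{j-1}}r\Big].\tag{9}$$
In particular $|\Delta(\mathsf h)|,|\Delta(\mathsf z)|\le1$. At the closing position,
$$\pi^1(\mathsf z)\in[u,u+b_S],\qquad 0\le\Delta(\mathsf z)\le\min\{b_S/u,\ \log(1/u)\}.\tag{10}$$

**Step 1: the likelihood ratio.** Let $Y_t=\sum_{h\le t}\Delta_h-b_0$. Until derailment, $Y_t$ is the sum of the outstanding balances. On $\mathcal G$, every open forced position pays an installment, so each account is fully repaid in the next stage. The closing position clears account $S$. Only account $S$ can be positive. Therefore, on $\mathcal G$,
$$Y_0=-b_0,\qquad Y_t\le b_S\ \text{ for all }t,\qquad Y_H=0.\tag{11}$$
On every response, (9) and (10) give $|Y_H|\le2+\log(1/u)$. If $b_S\le u$, they give $|Y_H|\le2$.

**Step 2: the two policies are far apart.** Under $\pi^0$, the probability of derailment is at most $4\sum_jb_{j-1}+4\vartheta H+u\le1/2$. By (11),
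$$\mathbb P^{\pi^1}(\mathcal G)-\mathbb P^{\pi^0}(\mathcal G)=(e^{b_0}-1)\,\mathbb P^{\pi^0}(\mathcal G)\ge\frac1{32}.\tag{12}$$

**Step 3: the data do not derail.** Under $\mu$, derailing on $\mathsf z$ in stage $j$ requires two independent events.

* Fewer than $r$ free positions carry $\mathsf p$. This has probability at most $\binom{f_j}rp^{f_j-r}\le H^re^{-\ell}q^{-2(j-1)}$.
* Some forced position carries $\mathsf z$. This has probability at most $b_{j-1}^2\le q^{2(j-1)}$.

The hidden token and the closing position each contribute at most $e^{-\ell}$. Hence
$$\mathbb P^\mu(\mathcal G^c)\le(SH^r+2)e^{-\ell}\le e^{-(1-4\eta)\Phi_K}.$$
If $nm\le e^{(1-\alpha)\Phi_K}$, all sampled responses lie in $\mathcal G$ with probability at least $0.9$.

**Step 4: coverage.** We show that Assumption 1 holds for $\Pi=\{\pi^0,\pi^1\}$ with $\pi^*=\pi^0$. If $b_S\le u$, we show that it also holds with $\pi^*=\pi^1$.

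*Overlap.* In a stage, both policies satisfy, at every prefix,
$$\sum_a\frac{\pi(a)^2}{\mu(a)}\le\frac1{p-o(1)}+\frac{9\vartheta^2}{1-p}+\frac{16}r+9\vartheta\le e^\lambda.$$
At the closing position, $\pi^*(\mathsf z)\le2u$ in both cases considered. The sum is then at most $(1-e^{-\ell})^{-1}+4/H^2\le e^\lambda$.

*Transfer in stage $j$.* By (9), the conditional mean of $|\Delta_h|$ is at most $7b_{j-1}/r$ at every prefix, whether the token is drawn from $\mu$, $\pi^0$ or $\pi^1$. Under $\mu$, the prefix has not derailed with probability at least $1/2$, so $\mathbb E_\mu|\Delta_h|\ge(1-p)b_j/2$. Since $p\le e^{-\lambda/2}$, the ratio is at most
$$\frac{14}{(1-p)rq}=\frac{28\,C}{(1-p)C_0}\le C.$$

*Transfer at the closing position.* Both $\mu(\mathsf z)$ and $\pi^*(\mathsf z)$ are at most $2u$. By (10), the conditional mean of $|\Delta_h|$ is at most $3b_S$. Under $\mu$, the number of $\mathsf p$ tokens in stage $S$ is odd with probability $1/2+o(1)$. On the intersection of this event with $\mathcal G$, we have $|\Delta_h|=b_S$. Thus $\mathbb E_\mu|\Delta_h|\ge b_S/3$, and the ratio is at most $9\le C$.

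Both conditions are trivial at padded positions.

**Proof of (a).** Take $\pi_{\rm ref}=\pi^0$ and $R^*\equiv1/2$, so that $\pi^*=\pi^0$. Step 1 and $\log(1/u)\le\lambda H/2+\log H$ give Assumption 2 with $B=\lambda H$.

Suppose all samples lie in $\mathcal G$. Each policy then has a constant regularized return on the data, so both have $\mathcal E_{D,\rm VM}=0$. Put $\delta_0=0$. By summation by parts and (11), every sampled response satisfies
$$\sum_h\delta_h\Delta_h=-\sum_{t<H}(\delta_{t+1}-\delta_t)Y_t\ge\delta_1b_0-(\delta_H-\delta_1)b_S>0.$$
The last inequality uses $\delta_H\le D_K\delta_1$ and (8). Hence $\mathcal L_\delta(\pi^1)<\mathcal L_\delta(\pi^0)$. By (1), (12) and Pinsker's inequality, the regret of $\pi^1$ is at least $2\beta/32^2>10^{-4}$.

**Proof of (b).** Take $K=K^*$, so that $\Phi_K=(2+o(1))K\Lambda$. By (8) and $S\ge K$,
$$\log(1/b_S)\ge(1-\eta)K\Lambda\ge\ell/2+\log H.$$
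Thus $b_S\le u$. Take $\pi_{\rm ref}=\pi^0$ and the two rewards
$$R^0\equiv\tfrac12,\qquad R^1=\tfrac12+\beta Y_H.$$
Their optimal policies are $\pi^0$ and $\pi^1$ respectively. By Steps 1 and 4, both rewards lie in $[0,1]$, and both instances satisfy Assumptions 1 and 2 with $B=1$.

Run the algorithm on both instances with the same responses and the same internal randomness. The rewards agree on $\mathcal G$, so the two outputs are the same policy $\hat\pi$ with probability at least $0.9$. By (12), $\mathbb P^{\hat\pi}(\mathcal G)$ differs by at least $1/64$ from $\mathbb P^{\pi^0}(\mathcal G)$ or from $\mathbb P^{\pi^1}(\mathcal G)$. On the corresponding instance, the regret is at least $2\beta/64^2>10^{-4}$. The two failure probabilities therefore sum to at least $0.9$. ∎

### D.2 Proof of Proposition 5

Let $b=\min\{1,\sqrt\lambda\}/4$ and $p=e^{-(1-\alpha/2)\lambda}$. The first position has two tokens. There $\mu$ and $\pi^0$ are uniform, and $\pi^1$ has probabilities $(1\pm b)/2$. Let $x=\log(1\pm b)$ be the resulting log-ratio.

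Later positions have vocabulary $\{\mathsf n,\mathsf p,\mathsf h\}$, with
$$\mu(\mathsf p)=1-p,\qquad \pi^0(\mathsf p)=\vartheta,\qquad \mu(\mathsf h)=\pi^0(\mathsf h)=4\vartheta.$$
Until the first $\mathsf p$ or $\mathsf h$, set $\Delta(\mathsf p)=-x$ and $\Delta(\mathsf n)=0$, and let $\mathsf h$ absorb the change in mass. Afterwards set $\pi^1=\pi^0$.

For small $\vartheta$, both policies satisfy Overlap. At $h=1$, the transfer ratio is at most $1+b$. At $h\ge2$, the mean of $|\Delta_h|$ is at most $9\vartheta$ under $\pi^0$ and under $\pi^1$. Under $\mu$, it is at least $(p-4\vartheta)^H(1-p)\log(1+b)$. The weakened Transfer condition therefore holds with $C=3$ once $\vartheta$ is small enough.

The total log-ratio $X=\sum_h\Delta_h$ satisfies $|X|\le2$. It vanishes except on an event of $\mu$-probability at most $p^{H-1}+4\vartheta H$. For small $\vartheta$ and large $H$, it thus vanishes on all $nm\le e^{(1-\alpha)\lambda H}$ samples with probability at least $0.9$.

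Take $\pi_{\rm ref}=\pi^0$, $\beta=1/4$, $R^0\equiv1/2$ and $R^1=1/2+\beta X$. The first-token laws of $\pi^0$ and $\pi^1$ are at total variation distance $b/2$. The coupling in the proof of Theorem 4(b) gives regret at least $2\beta(b/4)^2=\min\{1,\lambda\}/512$, with probability at least $0.45$ on one of the two instances. ∎
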